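# Sharp Limits on Timekeeping in Sigmoidal Neural Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural point processes are universal approximators along a finite event sequence. We show that this property does not extend to sequences of unbounded length, and we compute the best possible error. Our results cover sigmoid and tanh vanilla RNNs, as well as GRUs and LSTMs with bounded inputs, that read elementary features of the interarrival times. We allow any size, any real weights, exact arithmetic and any continuous readout.

For a periodic Poisson intensity, no such network has smaller uniform error than the best constant, even when the interarrival times lie in an arbitrarily short interval. For the self-correcting process, on sequences whose time and event count stay within a fixed distance, none has smaller uniform error in log-intensity than a renewal model. In contrast, one sigmoid unit approximates both intensities to any accuracy over any fixed number of bounded interarrival times. If such a network is used as a non-terminating generator, its event times are almost surely equidistributed modulo any given period. We also show that a vanilla sigmoid RNN on raw interarrival times needs exactly $n$ units to determine either intensity after $n$ events.

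The proofs rest on a consequence of Ax's transcendence theorem: multiplying the derivative of every sigmoid in a network by the same nonzero constant preserves the generic rank of its Jacobian.

**Keywords:** universal approximation, point process, recurrent neural networks, lower bounds, Ax–Schanuel theorem

## 1. Introduction

Event data such as messages, trades and hospital arrivals often depend on the time of day. A neural point process usually receives these data as interarrival times, which a recurrent neural network (RNN) compresses into a hidden state (Du et al., 2016; Omi et al., 2019; Shchur et al., 2020). To know the time of day on every sequence, the network has to add up its inputs.

Soen et al. (2020) introduced UNIPoint, in which the hidden state parameterises a sum of basis functions. Their Theorem 8 carries universal approximation from one interval to a given finite event sequence. Their implementation uses a vanilla RNN on interarrival times, and they suggest that an LSTM, a GRU or another universal activation would serve equally well. Two of their four synthetic benchmarks, the sine Poisson process and the self-correcting process, depend on a running sum of the inputs.

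We ask whether one network can approximate these intensities on sequences of all lengths. The usual obstacles do not settle this question. The targets have a one-dimensional state, and one sigmoid unit adds its inputs as accurately as desired over any fixed horizon. Sigmoid networks in exact arithmetic can even simulate Turing machines (Kilian and Siegelmann, 1996). A lower bound must therefore exclude every finely tuned way of encoding a sum.

We obtain such a bound by altering the chain rule. If the derivative of each sigmoid is multiplied by a gain $s$, the Jacobian of the network changes, but we prove that its generic rank does not. For small $s$ the altered dynamics contract, whatever the weights. The gradient of elapsed time involves no sigmoid and stays the same. Comparing the two shows that the network cannot retain the time.

Our contributions are as follows.

**(C1)** The generic rank of the Jacobian of an elementary map is independent of the gain (Theorem 4). Consequently, a vanilla sigmoid RNN on raw interarrival times cannot compress the history of any synthetic benchmark of Soen et al. without loss. It needs exactly one unit for each interarrival time on which the intensity depends (Theorem 6, Corollary 7).

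**(C2)** When interarrival times are drawn from densities that depend continuously on the hidden state, that state is asymptotically independent of time modulo any given period (Theorem 11). This holds for sigmoid and tanh RNNs, and for GRUs and LSTMs with bounded inputs, on elementary features of the interarrival times.

**(C3)** For these networks with continuous readouts, we find the optimal uniform error over unbounded horizons for periodic intensities and for the self-correcting log-intensity (Theorems 12 and 13). Models with no hidden state attain it. We also show that non-terminating samples have no lasting seasonal profile (Corollary 14).

Section 6 shows that the approximation bounds fail for finite horizons, for ReLU cells and for discontinuous readouts.

## 2. Related Work & Notation

### 2.1 Neural Point Processes

The sequence theorem of Soen et al. (2020) uses the finite-horizon RNN approximation of Schäfer and Zimmermann (2007). Chen et al. (2024) give quantitative approximation and risk bounds for tanh networks on a fixed observation window, including for inhomogeneous Poisson processes. They also show that some interpolation rules between events prevent universality. Wan et al. (2026) prove an error bound for convex models of the compensator. These negative results concern particular readouts, whereas ours concern the recurrence and hold for all continuous readouts.

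### 2.2 Limits of Recurrent Networks

Approximation for all time is known for systems with fading memory (Grigoryeva and Ortega, 2018) and for incrementally stable systems (Hanson and Raginsky, 2020). A clock has neither property.

Known limitations of RNNs assume noise or robustness (Casey, 1996; Maass and Orponen, 1998), or finite precision or saturation (Weiss et al., 2018; Merrill et al., 2020). The closest approximation result we know is that of Wang et al. (2024). Under further regularity assumptions, they show that targets approximated by tanh RNNs have exponentially decaying memory, provided the weights are bounded and the approximation is stable under perturbing them. Jordan et al. (2021) report that they could not train GRUs to produce continuous attractors.

We assume no noise, rounding, weight bound, stability or genericity of the weights.

### 2.3 Transcendence and Ergodic Theory

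Our algebraic input is the theorem of Ax (1971). Lemma 3 is a version of the formula of Kirby (2010, Theorem 1.3), which expresses a dimension defined by derivations through transcendence degrees. The additional observation here is that the formula does not involve the gain.

The ergodic steps are standard. We use the martingale argument of Breiman (1960) for empirical measures, and the Fourier analysis of circle extensions as in Furstenberg (1961).

### 2.4 Notation

Write $\sigma(x)=1/(1+e^{-x})$ and $f_{\mathrm{SP}}(x)=\log(1+e^x)$. Gradients are row vectors, $\mathbf 1$ is the row of ones, and $\operatorname{row}M$ is the complex row space of $M$. Transcendence degree is denoted by $\operatorname{td}$. "Almost every" refers to Lebesgue measure.

## 3. Recurrent Point Processes

Let $0=t_0<t_1<\cdots$, with events at $t_1,t_2,\dots$. The interarrival times, or *gaps*, $\tau_i=t_i-t_{i-1}$ lie in a nonempty open interval $I\subseteq(0,\infty)$. A recurrent model has the form

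$$h_i=F(h_{i-1},\tau_i),\qquad \hat\lambda(t)=G(h_i,t-t_i)\quad\text{for }t\in(t_i,t_{i+1}]. \tag{1}$$

We call $F$ the *cell* and the positive function $G$ the *readout*. The state reached from $h$ after gaps $\tau\in I^n$ is $H_n(h;\tau)$. Jacobians of $H_n$ are always taken in $\tau$.

If $G$ is continuous, then $\hat\lambda(t_i+)=G(h_i,0)$. The error at this right limit is a lower bound for the uniform error on $(t_i,t_{i+1}]$.

UNIPoint is the case

$$h_i=\sigma(Wh_{i-1}+v\tau_i+b),\qquad G(h,u)=f_{\mathrm{SP}}\Big(\sum_{j=1}^J\phi(u;A_jh+B_j)\Big), \tag{2}$$

where $\phi$ is a basis function such as $\phi(u;\alpha,\omega,\delta)=\alpha\cos(\omega u+\delta)$.

We consider the following targets from Soen et al. (2020), all with positive parameters.

- **Sine Poisson:** $\lambda^*(t)=\mu+\alpha\sin(2\pi t/\beta)$, with $\alpha<\mu$.
- **Self-correcting** (Isham and Westcott, 1979): $\lambda^*(t)=e^{t-i}$ on $(t_i,t_{i+1}]$.
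- **Hawkes:** $\lambda^*(t)=\mu+\sum_{i\ge1:\,t_i<t}\varphi(t-t_i)$, where $\varphi(u)$ is $\alpha\beta e^{-\beta u}$, $\gamma(1+\sin\alpha u)e^{-\beta u}$ or $\alpha(u+\delta)^{-1-\beta}$.

## 4. Limits of Point Process Approximation

We first prove the rank principle. We then apply it to finite and to infinite event sequences.

### 4.1 Rescaling the Gain

**Definition 1** A *program* on an open set $U\subseteq\mathbb R^n$ is a finite list of functions $U\to\mathbb C$ that begins with the coordinates $x_1,\dots,x_n$. Each later entry is one of the following:

1. a constant;
2. a sum, product or quotient of earlier entries, with nowhere vanishing denominator;
3. the exponential of an earlier entry, or the logarithm of an earlier positive entry.

For $s\ne0$, the *gain-$s$ gradient* $\nabla_s$ is computed along the program. It follows the usual rules for coordinates, constants and arithmetic, together with

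$$\nabla_s e^g=s\,e^g\,\nabla_s g,\qquad \nabla_s\log g=\frac{\nabla_s g}{s\,g}.$$

A map $f$ is *elementary* if its components are entries of a program, which we regard as fixed. The matrix of their gain-$s$ gradients is $D_sf$.

Elementary maps are real-analytic, and $D_1f=Df$ is the ordinary Jacobian. The rules are linear in the gradients, so $D_s$ obeys the chain rule when programs are composed. For $f\in\{\sigma,\tanh,\sin,\cos\}$, written in terms of exponentials,

$$\nabla_s f(g)=s\,f'(g)\,\nabla_sg. \tag{3}$$

**Theorem 2 (Ax, 1971, Theorem 3; see also Kirby, 2010, Theorem 5.1)** Let $L$ be a field of characteristic zero, $\Delta$ a set of derivations of $L$, and $C$ their common kernel. Suppose $z_1,\dots,z_N\in L$ and $y_1,\dots,y_N\in L^\times$ satisfy $\partial y_j=y_j\,\partial z_j$ for all $j$ and all $\partial\in\Delta$. Let $\ell$ be the dimension of the $\mathbb Q$-span of the $z_j$ in the quotient space $L/C$. Then

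$$\operatorname{td}\big(C(z,y)/C\big)\ge \ell+\operatorname{rank}(\partial z_j)_{\partial\in\Delta,\,j\le N}.$$

**Lemma 3** Let $\mathbb C\subseteq L_0\subseteq L$ be fields, with $L$ finitely generated over $L_0$. Let $z_1,\dots,z_N\in L$ and $y_1,\dots,y_N\in L^\times$. For $s\in\mathbb C^\times$, let $\Delta_s(L_0)$ be the $L$-vector space of derivations of $L$ that vanish on $L_0$ and satisfy $\partial y_j=s\,y_j\,\partial z_j$ for all $j$. Then $\dim\Delta_s(L_0)$ is independent of $s$.

**Proof** For a subspace $V\subseteq\mathbb Q^N$, let $L_V$ be generated over $L_0$ by the elements $q\cdot z$ and $y^q=\prod_j y_j^{q_j}$, where $q\in V\cap\mathbb Z^N$. Write $\Delta=\Delta_s(L_0)$. We show that

$$\dim\Delta=\max_V\big\{\operatorname{td}(L/L_V)-\operatorname{codim}V\big\}. \tag{4}$$

This suffices, since the right side does not involve $s$. Recall that the derivations of $L$ vanishing on an intermediate field $L'$ form a space of dimension $\operatorname{td}(L/L')$.

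Fix $V$. Every derivation that vanishes on $L_V$ satisfies

$$\sum_j q_j\Big(\frac{\partial y_j}{y_j}-s\,\partial z_j\Big)=0\qquad\text{for all }q\in V.$$

Membership in $\Delta$ therefore imposes at most $\operatorname{codim}V$ further linear conditions. This proves "$\ge$" in (4).

For the converse, let $C\supseteq L_0$ be the common kernel of $\Delta$, and take $V=\{q\in\mathbb Q^N:q\cdot z\in C\}$. For integral $q\in V$ and $\partial\in\Delta$ we have $\partial(y^q)=s\,y^q\,\partial(q\cdot z)=0$. Hence $L_V\subseteq C$.

Let $r$ be the rank of the linear map $\partial\mapsto(\partial z_j)_j$ on $\Delta$. Theorem 2, applied to the pairs $(sz_j,y_j)$, gives

$$\operatorname{td}\big(C(z,y)/C\big)\ge\operatorname{codim}V+r.$$

The kernel of that linear map consists of derivations vanishing on $C(z,y)$, so

$$\operatorname{td}\big(L/C(z,y)\big)\ge\dim\Delta-r.$$

Adding the two inequalities yields $\operatorname{td}(L/L_V)\ge\operatorname{td}(L/C)\ge\operatorname{codim}V+\dim\Delta$. ∎

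**Theorem 4** For every elementary map $f$ on $U$ and every $s\neq0$,

$$\operatorname{rank}D_sf(x)=\operatorname{rank}Df(x)\qquad\text{for almost every }x\in U.$$

**Proof** We may assume that $U$ is connected. Let $L$ be generated over $\mathbb C$ by the entries of the program, inside the fraction field of the analytic functions on $U$. Each exponential step gives a pair $(z_j,y_j)=(g,e^g)$, and each logarithmic step gives a pair $(z_j,y_j)=(\log g,g)$.

By induction along the program, $\nabla_sg\in L^n$ for every entry $g$, and every $\partial\in\Delta_s(\mathbb C)$ satisfies

$$\partial g=\nabla_sg\cdot(\partial x_1,\dots,\partial x_n)^\top. \tag{5}$$

Thus $\partial\mapsto(\partial x_1,\dots,\partial x_n)$ embeds $\Delta_s(\mathbb C)$ in $L^n$. For $s=1$ this map is onto, because the ordinary partial derivatives belong to $\Delta_1(\mathbb C)$. By Lemma 3, it is an isomorphism for every $s\ne0$.

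By (5), this isomorphism identifies $\Delta_s(\mathbb C(f))$ with the kernel of $D_sf$ over $L$. A second application of Lemma 3 shows that the rank of $D_sf$ over $L$ is independent of $s$. Nonzero analytic minors vanish only on null sets, so this is also the pointwise rank almost everywhere. ∎

Let $H$ be an elementary map and $a$ an elementary function on $U$. Applying Theorem 4 to $H$ and to $(H,a)$ gives, for each $s\ne0$ and almost everywhere,

$$\nabla a\in\operatorname{row}DH\iff\nabla_sa\in\operatorname{row}D_sH. \tag{6}$$

The next lemma relates the left side to what can be read from $H$.

**Lemma 5** Let $H:U\to\mathbb R^d$ and $a:U\to\mathbb R$ be real-analytic.

1. For almost every $x$ with $\nabla a(x)\notin\operatorname{row}DH(x)$, there are points $x'$ arbitrarily close to $x$ with $H(x')=H(x)$ and $a(x')>a(x)$.
2. If $a=\psi\circ H$ on a measurable set $E$, for an arbitrary function $\psi$, then $\nabla a\in\operatorname{row}DH$ almost everywhere on $E$.

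**Proof** Outside a null set, the rank $r$ of $DH$ is locally constant. Near such a point, choose $r$ components of $H$ with independent gradients. By the constant rank theorem, they locally determine $H$.

If $\nabla a\notin\operatorname{row}DH$ at the point, these components and $a$ extend to a coordinate chart with a box as its image. Moving along the $a$-coordinate leaves $H$ fixed, which proves the first claim.

Each line in this direction meets $E$ at most once. By Fubini's theorem, $E$ is null in the chart. Countably many charts cover the points in question, which proves the second claim. ∎

### 4.2 Exact Representation for Finite Event Sequences

**Theorem 6** Let $a$ be a real elementary function on $I^n$ such that $\nabla_sa=s^\kappa\nabla a$ for some integer $\kappa$ and all $s\ne0$. Suppose that $m$ of its partial derivatives are not identically zero. Consider the cell in (2) with $d$ units, any weights and any initial state. If $a$ is a function of $h_n$ on a subset of $I^n$ of positive measure, then $d\ge m$.

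**Proof** By Lemma 5 and (6), there is a point at which the $m$ partial derivatives are nonzero and

$$s^\kappa\nabla a\in\operatorname{row}D_sH_n\qquad\text{for }s=1,\dots,n.$$

Every path from $\tau_k$ to $h_n$ passes through exactly $n-k+1$ sigmoids. By (3), column $k$ of $D_sH_n$ is therefore $s^{n-k+1}$ times column $k$ of $DH_n$. It follows that

$$\big(s\,\partial_1a,\ s^2\partial_2a,\ \dots,\ s^n\partial_na\big)\in\operatorname{row}DH_n\qquad\text{for }s=1,\dots,n.$$

The Vandermonde matrix $(s^k)_{s,k=1}^n$ is invertible. Hence $\operatorname{row}DH_n$ contains the $k$th coordinate vector whenever $\partial_ka\ne0$, and $d\ge\operatorname{rank}DH_n\ge m$. ∎

**Corollary 7** Let $n\ge2$, and consider the cell in (2). The least number of units for which $h_n$ can determine $\lambda^*(t_n+)$ on $I^n$ is:

- $n$, for the sine Poisson and self-correcting processes;
- $n-1$, for each Hawkes process in Section 3.

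**Proof** Take $a=\lambda^*(t_n+)$. Then $\kappa=0$ for the power law kernel, and $\kappa=1$ in all other cases. For the first two processes, $m=n$. For a Hawkes process, $a$ does not depend on $\tau_1$, while $\partial_2\partial_ka=\varphi''(t_n-t_1)\not\equiv0$ for $2\le k\le n$. So $m=n-1$.

Theorem 6 gives the lower bounds. They are attained by the shift register $h_i^{(1)}=\sigma(\tau_i)$, $h_i^{(j)}=\sigma(h_{i-1}^{(j-1)})$, whose $m$ units determine the last $m$ gaps. ∎

The exponential Hawkes process has a scalar Markov state. Even so, a vanilla sigmoid RNN can retain that state exactly only by being large enough to store the gaps individually.

### 4.3 Loss of Phase for Infinite Event Sequences

Gated cells have paths that bypass the sigmoids. The following condition accommodates them.

**Definition 8** Let $F:O\times I\to\mathbb R^d$ be elementary, where $O\subseteq\mathbb R^d$ is open. Suppose that $h_0\in K$ and $F(K\times I)\subseteq K$ for a compact set $K\subset O$. Split $D_sF=(A_s,B_s)$ into its state and gap blocks. The cell is *leaky* if there are $s\ne0$ and $\rho<1$ such that

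$$\|A_s(h,\tau)\|\le\rho\qquad\text{on }K\times I.$$

Here $\|\cdot\|$ is the Euclidean operator norm. A *continuous readout* is a continuous function $G:K\times[0,\infty)\to(0,\infty)$.

The true Jacobian $A_1$ need not contract. A leaky cell can have many attractors or chaotic dynamics.

**Proposition 9** Let the input to the network be an elementary feature vector $\chi(\tau)$ on $I$. For every size, all weights and every initial state, the following cells are leaky:

1. vanilla RNNs with sigmoid or tanh activation;
2. GRUs, LSTMs and stacks of any of these cells, provided $\chi$ is bounded on $I$.

**Proof** The GRU update is

$$h'=z\odot h+(1-z)\odot\tanh\big(W(r\odot h)+V\chi+b\big).$$

The LSTM has state $(c,h)$ and update

$$c'=f\odot c+g\odot\tanh(Wh+V\chi+b),\qquad h'=o\odot\tanh c'.$$

The gates $z,r,f,g,o$ are sigmoids of affine functions of $(h,\chi)$.

In all three architectures, the condition $\|h\|_\infty\le M$ is preserved for any $M\ge1$. If $\chi$ is bounded, all gates are then at most some $\rho_0<1$. The condition $\|c\|_\infty\le M'$ is preserved for any $M'\ge1/(1-\rho_0)$. Taking $M$ and then $M'$ large gives a compact invariant box $K$ containing the initial state.

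The argument of each sigmoid or tanh unit is a polynomial in the state and earlier units, plus a term independent of the state. The state, the units, $\sigma'$ and $\tanh'$ are all bounded. By (3) and induction, the gain-$s$ derivative of every unit with respect to the state is $O(s)$ as $s\downarrow0$, uniformly on $K\times I$.

Thus $A_s$ equals $O(s)$, $\operatorname{diag}(z)+O(s)$ or $\operatorname{diag}(f,0)+O(s)$, respectively. In a stack, each layer reads the layer below only inside such units, so the blocks between layers are also $O(s)$. A sufficiently small $s>0$ gives the claim. ∎

Admissible features include $\tau$, $\log\tau$, $\tanh\tau$, $\cos\omega\tau$ and $\sin\omega\tau$, subject to the boundedness condition in the second case.

**Lemma 10** Let $F$ be leaky. Let $(h_i,\tau_i)_{i\in\mathbb Z}$ be a stationary process in $K\times I$ with $h_i=F(h_{i-1},\tau_i)$. Suppose that, for every $n$, the conditional law of $(\tau_1,\dots,\tau_n)$ given $h_0$ is absolutely continuous. Then

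$$p_n:=\mathbb P\big(\mathbf 1\in\operatorname{row}DH_n(h_0;\tau_1,\dots,\tau_n)\big)\longrightarrow0.$$

**Proof** Take $s$ and $\rho$ from Definition 8. The function $\tau_1+\dots+\tau_n$ has gain-$s$ gradient $\mathbf 1$. Conditioning on $h_0$ and using (6), we may replace $DH_n$ by $D_sH_n$ in the definition of $p_n$.

By the chain rule, the columns of $D_sH_n(h_{-n};\tau_{-n+1},\dots,\tau_0)$ are $c_{n-1},\dots,c_0$, where

$$c_k=A_s(h_{-1},\tau_0)\cdots A_s(h_{-k},\tau_{-k+1})\,B_s(h_{-k-1},\tau_{-k}).$$

These vectors do not depend on $n$. Define the decreasing affine sets

$$\Xi_n=\{\xi\in\mathbb C^d:\xi^\top c_k=1\text{ for }0\le k<n\}.$$

By stationarity, $p_n=\mathbb P(\Xi_n\ne\emptyset)$. A decreasing sequence of nonempty affine subspaces of $\mathbb C^d$ is eventually constant. Hence $\lim p_n$ is the probability that a single $\xi$ satisfies $\xi^\top c_k=1$ for all $k$.

However, $\|c_k\|\le\rho^k\|B_s(h_{-k-1},\tau_{-k})\|$, and the last factor is finite and has the same law for every $k$. So $c_k\to0$ in probability, and almost surely along a subsequence. Almost surely no such $\xi$ exists. ∎

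**Theorem 11** Let $F$ be leaky. Suppose that, given the past, $\tau_{i+1}$ has a density $q(\cdot\mid h_i)$ on $I$, where $h\mapsto q(\cdot\mid h)$ is continuous from $K$ to $L^1(I)$. Fix $\beta>0$ and put $\mathbb T=\mathbb R/\beta\mathbb Z$. Then, almost surely, every continuous $\Psi:K\times\mathbb T\to\mathbb R$ satisfies

$$\frac1n\sum_{i=1}^n\Big[\Psi(h_i,t_i)-\frac1\beta\int_0^\beta\Psi(h_i,\theta)\,d\theta\Big]\longrightarrow0.$$

**Proof** The Markov chain $X_i=(h_i,t_i\bmod\beta)$ has a compact state space. Its transition operator

$$P\Psi(h,\theta)=\int_I\Psi\big(F(h,\tau),\theta+\tau\big)\,q(\tau\mid h)\,d\tau$$

preserves continuity. The bounded martingale differences $\Psi(X_i)-P\Psi(X_{i-1})$ have averages tending to zero almost surely. Applying this to a countable dense set of functions shows that, almost surely, every weak limit point of the empirical measures is invariant. It therefore suffices to show that, under every invariant law, $\theta$ is uniform and independent of $h$.

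Take a two-sided stationary chain $(h_i,\theta_i)$ with such a law, together with its gaps. Fix a nonzero $\omega\in(2\pi/\beta)\mathbb Z$, and choose a Borel function $\zeta$ with

$$\zeta(h_0)=\mathbb E\big[e^{\mathrm i\omega\theta_0}\mid h_0\big].$$

Write $\tau=(\tau_1,\dots,\tau_n)$ and $t_n=\tau_1+\dots+\tau_n$. Given $h_0$, the vector $\tau$ is independent of $\theta_0$. Hence

$$Y:=\zeta(h_0)e^{\mathrm i\omega t_n}=\mathbb E\big[e^{\mathrm i\omega\theta_n}\mid h_0,\tau\big],$$

and so $\mathbb E[Y\mid h_n]=\zeta(h_n)$. By stationarity, $Y$ and $\zeta(h_n)$ have the same $L^2$ norm. Conditional expectation is an orthogonal projection, so

$$\zeta\big(H_n(h_0;\tau)\big)=\zeta(h_0)\,e^{\mathrm i\omega t_n}\qquad\text{almost surely.} \tag{7}$$

Fix a value of $h_0$ with $\zeta(h_0)\ne0$. On the set of $\tau$ satisfying (7), $\cos\omega t_n$ is a function of $H_n(h_0;\tau)$. Its gradient is almost everywhere a nonzero multiple of $\mathbf 1$. By Lemma 5, $\mathbf 1\in\operatorname{row}DH_n$ almost everywhere on that set.

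Since $\tau$ has a conditional density, we obtain $\mathbb P(\zeta(h_0)\ne0)\le p_n$ for every $n$. Lemma 10 gives $\zeta(h_0)=0$ almost surely. All nontrivial Fourier coefficients of the conditional law of $\theta_0$ given $h_0$ thus vanish, and that law is uniform. ∎

## 5. Evaluation on the Benchmarks

Throughout this section, the model (1) has a leaky cell and a continuous readout. This includes UNIPoint with any of the cells in Proposition 9 and any number of jointly continuous basis functions.

### 5.1 Periodic Poisson Processes

**Theorem 12** Let $\lambda^*$ be continuous, positive and $\beta$-periodic, with mean $\bar\lambda$ over a period. Put $E^*=\frac12(\max\lambda^*-\min\lambda^*)$.

1. If the gaps are independent with any common density on $I$, then almost surely

$$\limsup_{i\to\infty}\big|\hat\lambda(t_i+)-\lambda^*(t_i)\big|\ge E^* \tag{8}$$

and

$$\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\big(\hat\lambda(t_i+)-\lambda^*(t_i)\big)^2\ge\frac1\beta\int_0^\beta\big(\lambda^*(\theta)-\bar\lambda\big)^2d\theta. \tag{9}$$

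2. If $I=(0,\infty)$, then (8) also holds almost surely for events drawn from the Poisson process with intensity $\lambda^*$.

In particular, for every $I$, the least uniform error over all event sequences with gaps in $I$ is exactly $E^*$. It is attained by a constant.

**Proof** For (9), apply Theorem 11 to $(G(h,0)-\lambda^*(\theta))^2$. For each $h$, the average of this function over $\theta$ is at least the right side of (9).

For (8), fix $\varepsilon>0$ and take

$$\Psi(h,\theta)=\max\big\{0,\ |G(h,0)-\lambda^*(\theta)|-E^*+\varepsilon\big\}.$$

Every real number is at distance at least $E^*$ from one of the extreme values of $\lambda^*$. The average of $\Psi(h,\cdot)$ is therefore positive. It is continuous in $h$, and hence bounded away from zero on $K$. By Theorem 11, the open set $Z=\{\Psi>0\}$ is almost surely visited infinitely often. Letting $\varepsilon\downarrow0$ along a sequence proves (8).

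This argument applies to every initial state and every translate of $\lambda^*$. Thus, from each point of $K\times\mathbb T$, some nonempty finite sequence of gaps leads into $Z$. By continuity, a bounded open box of gap sequences does so from all nearby points. By compactness, finitely many boxes serve all starting points.

Under the Poisson law, each gap has conditional density at least $(\min\lambda^*)e^{-\tau\max\lambda^*}$. So there are $N$ and $p>0$ such that, whatever the past, $Z$ is visited within the next $N$ events with probability at least $p$. It is therefore visited infinitely often almost surely, which proves the second part.

Finally, the constant $\frac12(\max\lambda^*+\min\lambda^*)$ has uniform error $E^*$. ∎

For the sine benchmark, the optimal error is the full amplitude $\alpha$. The bound does not rely on long gaps saturating the network. It holds for arbitrarily short $I$, and also when the network receives $\cos(2\pi\tau/\beta)$ and $\sin(2\pi\tau/\beta)$ with the correct period.

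Theorem 8 of Soen et al. (2020) is stated with $t_i$ in place of $\tau_i$ in the cell (2). The uniform bound $E^*$ holds for that cell too, for a simpler reason. Choose $m$ so that sums of $m$ gaps from $I$ cover a full period. At late times, all units with $v_j\ne0$ saturate. The next $m$ gaps then have a vanishing effect on the state, although they can produce any phase.

### 5.2 The Self-Correcting Process

Put $x_i=t_i-i$, so that $\log\lambda^*(t_i+u)=x_i+u$. If $x_i$ is unbounded, a bounded state fails trivially. We therefore fix $R>0$ and restrict to the set $\mathcal S_R$ of sequences with gaps in $I$ and $|x_i|<R$ for all $i$.

**Theorem 13** If $1\in I$, then

$$\sup_{\mathcal S_R}\ \sup_{t>0}\ \big|\log\hat\lambda(t)-\log\lambda^*(t)\big|\ge R.$$

Equality holds for the renewal model $G(h,u)=e^u$.

**Proof** The claim of equality is immediate. For the lower bound, let $\Gamma\subseteq K\times[-R,R]$ be the closure of the set of pairs $(h_i,x_i)$ reached on $\mathcal S_R$. Any admissible finite sequence can be continued with gaps equal to $1$. Continuity of $F$ therefore gives

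$$(h,x)\in\Gamma,\quad\tau\in I,\quad|x+\tau-1|<R\quad\Longrightarrow\quad\big(F(h,\tau),\,x+\tau-1\big)\in\Gamma. \tag{10}$$

By compactness, there is a largest $w\ge0$ for which

$$\Gamma_w=\{(h,x)\in\Gamma:(h,x+w)\in\Gamma\}$$

is nonempty. If $w=2R$, then $\Gamma$ contains both $(h,-R)$ and $(h,R)$ for some $h$. The number $\log G(h,0)$ is at distance at least $R$ from one of $\pm R$, and the theorem follows by continuity of $G$.

Suppose instead that $w<2R$. Put $\Lambda=(-R,R-w)$, and choose $\eta\in(0,1)$ with $[1-2R\eta,1+2R\eta]\subset I$. Define a Markov chain on $\Gamma_w$ as follows. From $(h,x)$, draw $y$ uniformly from $\Lambda$, set $\tau=1+\eta(y-x)$, and move to $(F(h,\tau),x+\tau-1)$. The new second coordinate is $(1-\eta)x+\eta y\in\Lambda$. By (10), applied to $x$ and to $x+w$, the chain stays in $\Gamma_w$.

The transition operator preserves continuous functions on the compact set $\Gamma_w$. By the Krylov–Bogolyubov theorem, the chain has an invariant law, and hence a two-sided stationary version. Given $(h_0,x_0)$, the vector of the next $n$ gaps is an invertible affine image of $n$ independent uniform variables. It therefore has a density given $h_0$, and Lemma 10 applies.

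Choose $n$ with $p_n<1$. By Lemma 5, there is a realisation $(h_0,x_0,\tau)$, with $\tau\in I^n$, for which arbitrarily close vectors $\tau'$ satisfy

$$H_n(h_0;\tau')=H_n(h_0;\tau),\qquad \sum_k\tau_k'>\sum_k\tau_k.$$

Take $\tau'$ so close that its $n$ steps from $x_0$ also land in $\Lambda$. Now apply $\tau$ starting from $(h_0,x_0)$, and $\tau'$ starting from $(h_0,x_0+w)$. By (10), both endpoints lie in $\Gamma$. They have the same hidden state, and their second coordinates differ by more than $w$. This contradicts the choice of $w$. ∎

### 5.3 Sampled Sequences

**Corollary 14** Suppose that $I=(0,\infty)$ and $\int_0^\infty G(h,u)\,du=\infty$ for all $h\in K$, so that the model never stops producing events. Then, for each $\beta>0$, the event times sampled from the model are almost surely equidistributed modulo $\beta$.

**Proof** The gap density is

$$q(\tau\mid h)=G(h,\tau)\exp\Big(-\int_0^\tau G(h,u)\,du\Big).$$

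It is pointwise continuous in $h$, and hence continuous in $L^1$ by Scheffé's lemma. Apply Theorem 11 to functions of $\theta$ alone. ∎

By the law of large numbers, the phases of the sine Poisson process have limiting density $\lambda^*(\theta)/(\mu\beta)$. Its total variation distance from the uniform law, defined as half the $L^1$ distance, is $\alpha/(\pi\mu)$. Every model in Corollary 14 misses the long-run seasonal profile by exactly this amount, however it is trained. For the benchmark values $\mu=1.5$ and $\alpha=1$, the distance is about $0.21$.

## 6. Sharpness of the Results

### 6.1 Horizon and Activation

The following construction uses the familiar near-linearity of the sigmoid at the origin.

**Proposition 15** Let $I\subseteq(0,T)$ with $T<\infty$. Take either a periodic target as in Theorem 12, or the self-correcting target on $\mathcal S_R$. For every $\varepsilon>0$, there is a $J$ such that UNIPoint with $J$ cosine basis functions has uniform error below $\varepsilon$ in each of these settings:

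1. on the first $N$ intervals of all admissible sequences, for any given $N$, using one sigmoid unit with weights depending on $N$;
2. on all intervals of all admissible sequences, using one ReLU unit.

**Proof** Put $c=0$ in the periodic case and $c=1$ in the self-correcting case, and let $x_i=t_i-ci$. Then $\lambda^*(t_i+u)=\ell(x_i+u)$, where $\ell=\lambda^*$ or $\ell=\exp$, respectively.

By the Weierstrass theorem, there is a sum $p(y)=\sum_{j\le J}\alpha_j\cos(\omega_jy+\delta_j)$ within $\varepsilon/2$ of $f_{\mathrm{SP}}^{-1}\circ\ell$. The approximation is on $\mathbb R$ in the first case and on $[-R,R+T]$ in the second.

If $\hat x_i$ is affine in $h_i$, then $f_{\mathrm{SP}}(p(\hat x_i+u))$ is a UNIPoint intensity, with phases $\omega_j\hat x_i+\delta_j$. Since $f_{\mathrm{SP}}$ is $1$-Lipschitz, its error is at most $\varepsilon/2+\|p'\|_\infty|\hat x_i-x_i|$.

For the first setting, take

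$$h_0=\tfrac12,\qquad h_i=\sigma\big(4h_{i-1}-2+4\eta(\tau_i-c)\big),\qquad \hat x_i=(h_i-\tfrac12)/\eta.$$

Then $\hat x_i=\tanh\big(2\eta(\hat x_{i-1}+\tau_i-c)\big)/(2\eta)$. By induction, $\hat x_i\to x_i$ as $\eta\downarrow0$, uniformly over the sequences and over $i\le N$.

For the second setting, take $h_0=R$ and $h_i=\max\{0,h_{i-1}+\tau_i-c\}$, with any $R>0$ in the periodic case. Then $\hat x_i=h_i-R$ equals $x_i$ for all $i$. ∎

For the sine benchmark with bounded gaps, the infimum of the uniform error of sigmoid UNIPoint is thus $0$ for every finite number of events, and $\alpha$ for an unbounded number. Two activations that are both universal over finite horizons can also differ completely over infinite ones.

### 6.2 Leakiness and Continuity

The condition $\rho<1$ cannot be relaxed to $\rho\le1$. The cell that rotates the unit disc through the angle $2\pi\tau/\beta$ is elementary and has $\|A_s\|=1$. Started on the unit circle, it keeps the phase exactly.

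Continuity of the readout is also necessary. Consider a two-unit GRU with zero candidate state, update gates $\sigma(\tau)$ and $\sigma(-\tau)$, and $h_0=(1,1)$. Since $\sigma(\tau)/\sigma(-\tau)=e^\tau$,

$$h_i^{(1)}/h_i^{(2)}=e^{t_i}\qquad\text{for all }i.$$

This network stores the time exactly. With bounded gaps, however, its state tends to the origin, where the ratio has no continuous extension. Korsky and Berwick (2019) similarly store information in exponentially shrinking GRU states. The example also shows that Theorem 6 does not extend to gated cells, although Theorem 11 does.

## 7. Conclusion

Universal approximation along finite event sequences cannot be made uniform in the sequence length for the usual sigmoidal cells with continuous readouts. On the sine and self-correcting benchmarks, in the senses of Theorems 12 and 13, the hidden state gives no worst-case improvement at all. A single ReLU unit that adds the gaps exactly removes the obstruction when the gaps are bounded.

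Two questions remain open. Our proofs give no rate at which the phase is lost in terms of the size and weights of the network. They also give no lower bound on the average log-likelihood loss under the true process, where a network may re-estimate the phase from the events it observes.

## References

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93(2):252–268, 1971.

L. Breiman. The strong law of large numbers for a class of Markov chains. *Annals of Mathematical Statistics*, 31(3):801–803, 1960.

M. Casey. The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. *Neural Computation*, 8(6):1135–1178, 1996.

Z. Chen, G. Fang, and W. Yu. On non-asymptotic theory of recurrent neural networks in temporal point processes. arXiv:2406.00630, 2024.

N. Du, H. Dai, R. Trivedi, U. Upadhyay, M. Gomez-Rodriguez, and L. Song. Recurrent marked temporal point processes: Embedding event history to vector. In *KDD*, 2016.

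H. Furstenberg. Strict ergodicity and transformation of the torus. *American Journal of Mathematics*, 83(4):573–601, 1961.

L. Grigoryeva and J.-P. Ortega. Echo state networks are universal. *Neural Networks*, 108:495–508, 2018.

J. Hanson and M. Raginsky. Universal simulation of stable dynamical systems by recurrent neural nets. In *Learning for Dynamics and Control*, 2020.

V. Isham and M. Westcott. A self-correcting point process. *Stochastic Processes and their Applications*, 8(3):335–347, 1979.

I. D. Jordan, P. A. Sokół, and I. M. Park. Gated recurrent units viewed through the lens of continuous time dynamical systems. *Frontiers in Computational Neuroscience*, 15, 2021.

J. Kilian and H. T. Siegelmann. The dynamic universality of sigmoidal neural networks. *Information and Computation*, 128(1):48–56, 1996.

J. Kirby. Exponential algebraicity in exponential fields. *Bulletin of the London Mathematical Society*, 42(5):879–890, 2010. arXiv:0810.4285.

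S. A. Korsky and R. C. Berwick. On the computational power of RNNs. arXiv:1906.06349, 2019.

W. Maass and P. Orponen. On the effect of analog noise in discrete-time analog computations. *Neural Computation*, 10(5):1071–1095, 1998.

W. Merrill, G. Weiss, Y. Goldberg, R. Schwartz, N. A. Smith, and E. Yahav. A formal hierarchy of RNN architectures. In *ACL*, 2020.

T. Omi, N. Ueda, and K. Aihara. Fully neural network based model for general temporal point processes. In *NeurIPS*, 2019.

A. M. Schäfer and H.-G. Zimmermann. Recurrent neural networks are universal approximators. *International Journal of Neural Systems*, 17(4):253–263, 2007.

O. Shchur, M. Biloš, and S. Günnemann. Intensity-free learning of temporal point processes. In *ICLR*, 2020.

A. Soen, A. Mathews, D. Grixti-Cheng, and L. Xie. Universal approximation with neural intensity point processes. arXiv:2007.14082, 2020. Revised as "UNIPoint: Universally approximating point processes intensities", *AAAI*, 2021. Theorem numbers refer to the earlier version.

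C. Wan, Q. Kong, and F. Zhou. Efficient temporal point processes via monotone alternating splines. arXiv:2607.01752, 2026.

S. Wang, Z. Li, and Q. Li. Inverse approximation theory for nonlinear recurrent neural networks. In *ICLR*, 2024. arXiv:2305.19190.

G. Weiss, Y. Goldberg, and E. Yahav. On the practical computational power of finite precision RNNs for language recognition. In *ACL*, 2018.
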